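# Computing density based distance metrics in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density-based distance is the length of a shortest path when travel is cheaper where a kernel density estimate is high. Existing methods with guarantees need a grid, or a sample, of size exponential in the dimension. We remove this dependence for the Gaussian kernel. For any $n$ points in $\mathbb R^d$, any inverse-polynomial density threshold and any fixed $\epsilon>0$, we construct in time $d\,n^{O(\log\log n)}$ a graph whose shortest paths give all the distances within a factor $1+\epsilon$. We also show that superpolynomial size is unavoidable: on some instances every approximately shortest polygonal path has $n^{\Omega(\log\log\log n)}$ segments. Approximating just the value of the distance within a constant factor is W[1]-hard for every power-law cost.

## 1. Introduction

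Density-based distance (DBD) metrics declare two points close when a short path through well-populated regions joins them. The distances are used in clustering and semi-supervised learning, and the paths in interpolation (Bousquet et al., 2004; Sajama & Orlitsky, 2005). Once the density has been estimated, a nonconvex minimization over all paths in $\mathbb R^d$ remains.

Grid methods solve this problem at a cost exponential in $d$ (Sethian, 1999). To escape that cost, Sajama and Orlitsky (2005) proposed a graph on the $n$ sample points. They bounded its relative error, with respect to the metric of the kernel density estimate, by $O(n^{-\zeta})$ for $\zeta<1/(2d)$. This bound becomes small only when $n$ is exponential in $d$, so it leaves open whether the metric can be computed efficiently in high dimension.

Later work on sample graphs also concerns large samples of fixed intrinsic dimension (Bijral et al., 2011; Hwang et al., 2016; Groisman et al., 2022), and Sorrenson et al. (2024) report that such graphs are inaccurate in practice. When the cost is the distance to the nearest data point, the metric can be approximated (Cohen et al., 2015) and even computed exactly in any dimension (Chu et al., 2020). The exact algorithm rests on an identity special to that cost. For Gaussian kernel estimates, the closest result we know concerns a single point: Lee et al. (2019) find an approximate mode in time $O(nd)+(\log n)^{O(\log^3n)}$. We know of no algorithm for the distances with subexponential dependence on the dimension, and of no lower bound.

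We show that the complexity of the problem lies just above polynomial.

- A graph with $n^{O(\log\log n)}$ vertices, built in time linear in $d$, gives all distances and paths within a factor $1+\epsilon$ (Theorem 1). The data are arbitrary. The result covers truncated power-law (Fermat) costs and every fixed cost function allowed by Sajama and Orlitsky.
- For one cost function covered by that theorem, a graph needs $n^{\Omega(\log\log\log n)}$ vertices to contain a path within even a factor $n$ of optimal (Theorem 2). This uses no complexity assumption, and the vertices may be placed anywhere.
- A polynomial-time constant-factor approximation of the value alone, for any power-law cost, would make Clique fixed-parameter tractable by a randomized algorithm (Theorem 3).

The algorithm cuts a shortest path at special points, which we call portals after Arora (1998). Each piece is governed by a bounded number of local means of the data. A noisy version of mean shift (Fukunaga & Hostetler, 1975) finds these means with a probability that does not depend on $d$. The lower bounds make a path carry out a computation, as in motion planning (Reif, 1979). The memory of this computation is stored in the peaks of a Gaussian mixture, which can outnumber its components (Edelsbrunner et al., 2013), and is protected by an expander code (Sipser & Spielman, 1996).

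## 2. Problem setup and definitions

The data are $x_1,\dots,x_n\in\mathbb R^d$. We scale the bandwidth to one and drop the normalizing constant, so that the density estimate is
$$f(x)=\frac1n\sum_{i=1}^n e^{-|x-x_i|^2/2}.$$
Given a threshold $\alpha\in(0,1]$ and a function $g:(0,\infty)\to(0,1]$, put
$$w(x)=g(f(x)/\alpha),\qquad \Gamma(\gamma)=\int_\gamma w\,ds,\qquad d_M(a,b)=\inf_\gamma\Gamma(\gamma),$$
where $\gamma$ ranges over rectifiable paths from $a$ to $b$. We assume the following.

**[G1]** $g$ is nonincreasing and equals $1$ on $(0,1]$.

**[G2]** $u\mapsto\log g(e^u)$ is $\beta$-Lipschitz for $u\le\log(1/\alpha)$, with $\beta\ge1$ known.

**[G3]** Either (a) $u\mapsto \log g(e^u)$ is concave, or (b) $g\ge1/\Lambda$ for a known $\Lambda$.

Case (a) includes the Fermat costs $\min\{1,y^{-\beta}\}$. It also includes
$$g_*(y)=\exp(-(\log y)^2)\quad(y\ge1),$$
for which $\beta=O(1+\log(1/\alpha))$. Case (b) includes every fixed function satisfying [Ag1]–[Ag4] of Sajama and Orlitsky (2005). Such a function is Lipschitz and has a positive limit, so changing it by a factor $1+\epsilon$ makes it eventually constant, and then [G2] holds.

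Since $f\ge1/n$ at every data point, the main regime is $\alpha\ge n^{-O(1)}$. Running times of our algorithm count arithmetic operations on reals, evaluations of $g$ and of elementary functions, and uniform or Gaussian draws. The letter $C$ denotes absolute constants. Put
$$L=\max\{3,\log(1/\alpha)\},\quad \kappa=\beta\sqrt{2L},\quad V=-\log f,\quad h(v)=g(e^{-v}/\alpha).$$
Then $w=h(V)$, and $h$ is nondecreasing and equals $1$ on $[L,\infty)$.

Each $x$ defines a distribution $p_x(i)=e^{-|x-x_i|^2/2}/(nf(x))$ on the data. Write $E_x$ for expectation over a data point $X$ with this distribution. Let $m(x)$ be its mean, $\Sigma(x)$ its covariance, and $\rho(x)=|x-m(x)|$. Differentiation gives $\nabla V=x-m(x)$ and $\nabla m=\Sigma$. Direct calculation, followed by Jensen's inequality, gives
$$E_x\,e^{|X-x|^2/2}=e^{V(x)},\qquad \rho(x)^2+\operatorname{tr}\Sigma(x)\le2V(x).\tag{1}$$
Hence $\min\{V,L\}$ is $\sqrt{2L}$-Lipschitz, and $\log w$ is $\kappa$-Lipschitz.

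Any distribution $p$ on the data, with mean $\mu_p$, defines a paraboloid
$$Q_p(x)=\sum_ip_i\Big(\tfrac12|x-x_i|^2+\log(np_i)\Big)=\tfrac12|x-\mu_p|^2+c_p,\qquad c_p\ge0 .$$
It lies above $V$, by the Gibbs identity
$$Q_p(x)-V(x)=\mathrm{KL}(p\,\|\,p_x).\tag{2}$$
We abbreviate $Q_{p_y}$ to $Q_y$. This paraboloid is tangent to $V$ at $y$, and
$$Q_y(x)=V(y)+\tfrac12\big(|x-m(y)|^2-\rho(y)^2\big).\tag{3}$$

**Definition 1.** *A tuple $(u_1,\dots,u_k)$ is* balanced *over a set $A$ if every $u_j$ has $V(u_j)\le L$ and lies in $K=\operatorname{conv}(A\cup\{m(u_1),\dots,m(u_k)\})$. Its* core *is the set of points of $K$ within $\sqrt{2L}$ of some $m(u_j)$.*

**Definition 2.** *Let $\bar\rho=\max\{\rho,1/\kappa\}$. A* portal set *is a set that contains, for every $y$ with $V(y)\le L$, a point within $\bar\rho(y)/2$ of $m(y)$.*

## 3. Estimating local means by noisy mean shift

The map $m$ can expand distances. We show that, after noise is added, it contracts toward a prescribed target with probability $e^{-O(L)}$. Throughout, $Z$ is a standard Gaussian vector.

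**Lemma 1 (One noisy step).** *If $V(u)\le L$ and $0<\sigma\le1/2$, then for every $x$,*
$$\Pr\big(|m(x+\sigma Z)-m(u)|\le2\sigma\sqrt L\big)\ge\tfrac14\exp\big(-12L-|x-u|^2/\sigma^2\big).$$

*Proof.* Let $\psi(v)=\log E_u e^{v\cdot(X-m(u))}$. This function is convex and nonnegative, with $\nabla\psi(v)=m(u+v)-m(u)$ and $\nabla^2\psi(v)=\Sigma(u+v)$. In particular $v\cdot\nabla\psi(v)\ge0$. Replacing $m(u)$ by $u$ changes $\psi$ by a linear function. So for $0<s\le1$, two uses of Jensen's inequality and (1) give
$$E\,\psi(sZ)\le\log E_ue^{s^2|X-u|^2/2}\le s^2L .$$

We use the change of variables of Minty (1962). The map $v\mapsto v+\nabla\psi(v)$ is the gradient of a smooth strongly convex function, hence a diffeomorphism of $\mathbb R^d$. Define $W$ by $W+\nabla\psi(W)=\sigma Z$. By convexity,
$$\psi(2\sigma Z)\ge\nabla\psi(W)\cdot(2\sigma Z-W)=W\cdot\nabla\psi(W)+2|\nabla\psi(W)|^2 .$$
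By Markov's inequality, $W$ lies with probability at least $1/2$ in
$$F=\{v:\ v\cdot\nabla\psi(v)+2|\nabla\psi(v)|^2\le8\sigma^2L\}.$$

For $v\in F$ we have $|m(u+v)-m(u)|\le2\sigma\sqrt L$ and
$$\mathrm{KL}(p_{u+v}\|p_u)=v\cdot\nabla\psi(v)-\psi(v)\le2L.$$
The variational inequality $E_p\phi\le\mathrm{KL}(p\|p')+\log E_{p'}e^\phi$ and (1) then give
$$\operatorname{tr}\Sigma(u+v)\le E_{u+v}|X-u|^2\le6L.$$

Let $\varphi$ be the density of $\sigma Z$. Since $|v+\nabla\psi(v)|\ge|v|$, the density of $W$ at $v\in F$ is
$$\varphi(v+\nabla\psi(v))\det(I+\Sigma(u+v))\le e^{6L}\varphi(v).$$
Thus $\Pr(\sigma Z\in F)\ge e^{-6L}/2$. Finally, Cauchy–Schwarz applied to the likelihood ratio of two Gaussians gives
$$\Pr(\sigma Z\in F)^2\le e^{|x-u|^2/\sigma^2}\Pr(x-u+\sigma Z\in F).\qquad\square$$

Our sampler takes a set $A$ of at most two points and integers $k,T\ge1$. Let $\sigma_t=2^{-t-1}$ and $r_t=4\sigma_t\sqrt L$, so that $r_{t+1}=2\sigma_t\sqrt L$. One *run* proceeds as follows, with all draws independent.

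1. Draw $m_1^0,\dots,m_k^0$ uniformly from the data.
2. For $t=0,\dots,T$, let $H_t$ be the affine hull of $A\cup\{m_1^t,\dots,m_k^t\}$. For each $j$, draw $y_j^t$ uniformly from $H_t\cap B(m_j^t,8\sqrt L)$ and set $m_j^{t+1}=m(y_j^t+\sigma_tZ_j^t)$.
3. Output all the points $m_j^t$ and $y_j^t$.

**Lemma 2 (Success probability of a run).** *Let $\xi=\exp(-C(kLT+k^2T^2))$.*

*(i) If $y$ is in the core of a tuple $(u_1,\dots,u_k)$ balanced over $A$, then with probability at least $\xi$ some output is within $2r_T$ of $y$.*

*(ii) Let $k=1$ and $A=\emptyset$. If $V(u_1)\le L$, $t\le T$, and $\rho(u_1)\le6r_s$ for all $s<t$, then $|m_1^t-m(u_1)|\le r_t$ with probability at least $\xi$.*

*Proof.* Let $\mathcal E_t$ be the event that $|m_j^t-m(u_j)|\le r_t$ for all $j$. By (1) and Markov's inequality, $p_{u_j}$ gives mass at least $1/2$ to the data within $r_0=2\sqrt L$ of $m(u_j)$. Since $p_{u_j}(i)\le e^L/n$, we get $\Pr(\mathcal E_0)\ge(e^{-L}/2)^k$.

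(i) Condition on a history in which $\mathcal E_t$ holds. Let $y\in K$ be within $\sqrt{2L}$ of $m(u_j)$. In a convex combination representing $y$, replace each $m(u_i)$ by $m_i^t$. This gives $y'\in H_t$ with $|y'-y|\le r_t$. As $\sqrt{2L}+3r_t\le8\sqrt L$, the ball $B(y',r_t)$ lies in $B(m_j^t,8\sqrt L)$. Since $\dim H_t\le k+1$,
$$\Pr(|y_j^t-y|\le2r_t)\ge2^{-(t+2)(k+1)}.\tag{4}$$
By (1), this applies to $y=u_j$. Lemma 1 now shows that $\mathcal E_{t+1}$ has conditional probability at least $\big(2^{-(t+2)(k+1)}e^{-76L}/4\big)^k$. Multiply over $t<T$, and apply (4) once more at $t=T$.

(ii) Here $y_1^s=m_1^s$. On $\mathcal E_s$ we have $|y_1^s-u_1|\le7r_s=28\sigma_s\sqrt L$. By Lemma 1, each step succeeds with probability at least $e^{-CL}$. $\square$

**Lemma 3 (Covering by repeated runs).** *Suppose that, for each $y$ in a set $Y$, a run has an output in $B(y,r)$ with probability at least $\xi$. Then with probability $1-\delta$, the outputs of $C\xi^{-1}\log(kT/(\xi\delta))$ runs come within $3r$ of every point of $Y$.*

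*Proof.* A run has $O(kT)$ outputs, so a family of disjoint balls $B(y,r)$ with $y\in Y$ has $O(kT/\xi)$ members. Fix a maximal such family. By a union bound, all its members are hit with probability $1-\delta$. Every other ball $B(y,r)$ meets one of them. $\square$

## 4. Computing DBD metrics

We compare the graph distance with $d_M$ through an intermediate distance. For a tuple $\mathbf p=(p_1,\dots,p_k)$ of distributions, let $w_{\mathbf p}=\min_jh(Q_{p_j})$. By (2), $w\le w_{\mathbf p}\le1$. Let $d_{\mathbf p}$ be the path metric with cost $w_{\mathbf p}$, and put
$$d_k(z,z')=\min_{\mathbf p}d_{\mathbf p}(z,z').$$
The minimum exists because $w_{\mathbf p}\ge h(0)>0$ and $w_{\mathbf p}$ depends continuously on $\mathbf p$ in the supremum norm.

Lemma 4 shows that the paths realizing $d_k$ are of the kind the sampler covers. Lemma 5 shows that a shortest path for $d_M$ can be assembled from such paths.

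**Lemma 4 (Optimal tuples are balanced).** *For all $z,z'$ and $k$, there are a $k$-tuple $\mathbf p$ and a possibly empty tuple of at most $k$ points, balanced over $\{z,z'\}$, with the following properties. The infimum of the $w_{\mathbf p}$-cost over paths from $z$ to $z'$ inside $K$ equals $d_k(z,z')$, and $w_{\mathbf p}=1$ at all points of $K$ outside the core.*

*Proof.* Among the tuples attaining $d_k(z,z')$, choose one minimizing $\sum_jc_{p_j}$. Let $J=\{j:c_{p_j}\le L\}$. For $j\notin J$ we have $h(Q_{p_j})\equiv1$. Put
$$K=\operatorname{conv}\big(\{z,z'\}\cup\{\mu_{p_j}:j\in J\}\big),\qquad K_j=K\cap\{Q_{p_j}\le L\}.$$
Projection onto $K$ increases neither lengths nor distances to the points $\mu_{p_j}$, $j\in J$. So paths inside $K$ suffice.

For $j\in J$, the set $K_j$ is compact, convex and contains $\mu_{p_j}$. Let $u_j$ minimize $\phi=Q_{p_j}-V$ over $K_j$. The function $Q_{p_j}-Q_{u_j}$ is affine, and has the same value and gradient as $\phi$ at $u_j$. First-order optimality gives
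$$Q_{u_j}\le Q_{p_j}-\phi(u_j)\quad\text{on }K_j .$$
On $K\setminus K_j$ we have $h(Q_{p_j})=1$. Replacing $p_j$ by $p_{u_j}$ therefore does not increase $w_{\mathbf p}$ on $K$, and the new tuple also attains $d_k(z,z')$. Moreover
$$c_{p_{u_j}}\le Q_{u_j}(\mu_{p_j})\le c_{p_j}-\phi(u_j).$$
Our choice of $\mathbf p$ forces $\phi(u_j)=0$, so $p_j=p_{u_j}$ by (2).

Hence $\mu_{p_j}=m(u_j)$ and $V(u_j)=Q_{p_j}(u_j)\le L$, so $(u_j)_{j\in J}$ is balanced. Each $K_j$ lies in its core, because $c_{p_j}\ge0$. $\square$

**Lemma 5 (Cutting a path at portals).** *Let $0<\epsilon\le1/10$. There is an integer $k$ such that, for every portal set $P$ and all $a,b\in P$, some sequence $a=z_0,z_1,\dots,z_M=b$ in $P$ satisfies*
$$\sum_id_k(z_{i-1},z_i)\le(1+C\epsilon)\,d_M(a,b).$$
*In case (a) of [G3], $k=O(\epsilon^{-2})$. In case (b), $k$ depends only on $\epsilon$ and $\Lambda$.*

*Proof.* Fix a path $\gamma$ from $a$ to $b$ with $\Gamma(\gamma)\le(1+\epsilon)d_M(a,b)$. Write $|I|$ for the Euclidean length of an arc $I$ of $\gamma$. In each case we will define *good* arcs and constants $k_0,k_1$ with three properties.

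1. Every sufficiently short arc is good.
2. If $I$ is a subarc of a good arc, the $d_{k_0}$-distance between its ends is at most $(1+C\epsilon)\Gamma(I)$.
3. An arc $I$ that is not good contains a point $y$ joined to $P$ by a segment of $h(Q_y)$-cost at most $k_1\Gamma(I)$.

These properties imply the lemma. Partition $\gamma$ into as few good arcs as possible, and pair consecutive arcs. The union of a pair is not good. Form consecutive groups of $n_1=\lceil k_1/\epsilon\rceil$ pairs. In the cheapest pair of each complete group, insert a trip to $P$ and back, as given by property 3. This trip costs at most $2\epsilon$ times the cost of the group. Between successive visits to $P$ there are at most $4n_1+2$ subarcs of good arcs and two inserted segments. By property 2, $k=(4n_1+2)k_0+2$ suffices.

*Case (a): $\log h$ is concave.* For $V(y)<L$, let $\lambda(y)\in[0,\beta]$ be the right derivative of $\log h$ at $V(y)$. Then
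$$h(v)\le w(y)e^{\lambda(y)(v-V(y))}\quad\text{for all }v\ge0.\tag{5}$$
Put $s(y)=\min\{\bar\rho,\,1/(\lambda\bar\rho)\}$, evaluated at $y$. Call $I$ good if some minimizer $y$ of $V$ on $I$ has $V(y)\ge L$ or $|I|\le\epsilon s(y)$. By (1), $s(y)\ge1/\kappa$, which gives property 1.

Consider a good arc. If $V(y)\ge L$, then $w=1$ on it and any tuple will do. Otherwise (3) gives $Q_y\le V(y)+2\epsilon\bar\rho s$ on the arc. By (5), $h(Q_y)\le e^{2\epsilon}w(y)\le e^{2\epsilon}w$ there. This gives property 2 with $k_0=1$.

If $I$ is not good, let $y$ minimize $V$ on $I$ and take $z\in P$ within $\bar\rho/2$ of $m(y)$. Then $|z-y|\le3\bar\rho/2$. If $\rho\ge1/\kappa$, convexity gives $Q_y((1-t)y+tz)\le V(y)-3\rho^2t/8$. By (5), the segment costs at most
$$w(y)\min\{3\rho/2,\ 4/(\lambda\rho)\}\le4w(y)s(y).$$
If $\rho<1/\kappa$, then $\lambda\bar\rho^2\le1$, $s=\bar\rho$, and $Q_y\le V(y)+\bar\rho^2/8$ on the segment. So the cost is again at most $4w(y)s(y)$. Since $w(y)s(y)<w(y)|I|/\epsilon\le\Gamma(I)/\epsilon$, property 3 holds with $k_1=4/\epsilon$.

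*Case (b): $w\ge1/\Lambda$.* Let $\eta=\epsilon/\Lambda$ and $\theta=1/\lceil\eta^{-2}\rceil$. Call $I$ good if $|I|\le\theta\bar\rho(y)$ for every $y\in I$ with $V(y)<L$. Property 1 is immediate. Property 3 holds with $k_1=2\Lambda/\theta$, because the segment to $P$ has length at most $3\bar\rho(y)/2$.

Subarcs of good arcs are good, so it remains to prove property 2 for a good arc $I$. Suppose first that some $y\in I$ has $V(y)<L$ and $\rho(y)<1/\kappa$. Then $|I|\le\theta/\kappa$, and (3) and [G2] give $h(Q_y)\le e^{2\theta}w(y)\le e^{3\theta}w$ on $I$, which suffices. We may therefore assume $|I|\le\theta\rho(y)$ whenever $y\in I$ and $V(y)<L$. An additive error $O(\eta|I|)$ is acceptable, since $\eta|I|\le\epsilon\Gamma(I)$.

Cut $I$ into $\theta^{-i}$ equal arcs. The length of the inscribed polygon is nondecreasing in $i$ and at most $|I|$. So for some $i\le\theta^{-3}$, passing from level $i$ to level $i+1$ adds at most $\theta^3|I|$. Call an arc $J$ of level $i$ *straight* if it accounts for at most $\theta^2|J|$ of this increase. The other arcs have total length at most $\theta|I|$, and we keep them at unit cost.

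Let $J$ be straight, with chord $S$. Its division points of level $i+1$ lie in an ellipsoid whose foci are the ends of $S$ and whose minor semiaxes are at most $\theta|J|$. Hence $J$ lies within $2\theta|J|$ of $S$. Let $\pi$ be the projection onto $S$.

For $y\in J$ with $V(y)<L$, let $B_y=B(m(y),\rho(y))$. By (3), $h(Q_y)\le w(y)$ on $B_y$. One of the two unit vectors $e$ parallel to $S$ has $e\cdot(y-m(y))\le0$. For $0\le t\le|J|$, the point $y+te$ is then within $t^2/(2\rho(y))\le\theta|J|$ of $B_y$. So the part $S_y$ of $S$ that starts at $\pi(y)$ and runs to the end in direction $e$ lies within $3\theta|J|$ of $B_y$.

For each of the two directions and each $l\in\{1,\dots,\lceil1/\eta\rceil\}$, consider the points $y$ with that direction and with $w(y)\le l\eta$. If there are any, select one for which $|S_y|$ is within $\theta|J|$ of the supremum. For $x\in S$, let $\tilde w(x)$ be the minimum of $1$ and the values $w(y)$ over selected $y$ with $\operatorname{dist}(x,B_y)\le4\theta|J|$. Then $\tilde w(\pi(y))\le w(y)+\eta$ for every $y\in J$. Since $\pi$ is 1-Lipschitz and maps $J$ onto $S$,
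$$\int_S\tilde w\le\Gamma(J)+\eta|J| .$$

The chord splits into $O(1/\eta)$ intervals, on each of which $\tilde w$ equals $1$ or is attained by a single ball. Project each interval of the second kind onto its ball, and reconnect its ends by segments of length at most $4\theta|J|$. The resulting path uses $O(1/\eta)$ paraboloids and costs at most
$$\int_S\tilde w+O(\theta|J|/\eta)\le\Gamma(J)+O(\eta|J|).$$
Summing over $J$ gives property 2 with $k_0=O(\theta^{-\theta^{-3}}/\eta)$. $\square$

We now construct the graph $G$. Let $\mathcal T$ be a set of terminals between which distances are wanted, for example the data. Take $k$ from Lemma 5, put $\tau=\epsilon^3/\kappa$, and let $T$ be least with $r_T\le\tau/6$. Thus $T=O(\log(\beta L/\epsilon))$.

1. Run the sampler with tuple size $1$ and $A=\emptyset$, as often as Lemma 3 requires for $\delta=1/(200(T+1))$. Let $P$ consist of the outputs and $\mathcal T$.
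2. For each $z,z'\in P$, run the sampler with tuple size $k$ and $A=\{z,z'\}$, as often as Lemma 3 requires for $\delta=1/(200|P|^2)$.
3. The vertices of $G$ are $P$ and all these outputs. Join every two vertices $y,y'$ by a straight edge of weight
$$|y-y'|\,\min\big\{1,\ e^{\kappa|y-y'|}\min\{w(y),w(y')\}\big\}.$$

**Theorem 1 (Achievability).** *Assume [G1]–[G3]. For any data, with probability at least $0.99$, the shortest-path distance in $G$ satisfies*
$$d_M(a,b)\le d_G(a,b)\le(1+C\epsilon)\,d_M(a,b)\qquad\text{for all }a,b\in\mathcal T,$$
*and every path of $G$ has true cost at most its weight. The graph has at most $R=|\mathcal T|^3\exp(C(kLT+k^2T^2))$ vertices and is built in time $O(dR(n+R))$.*

*In particular, fix $\epsilon$, and in case (b) fix $\Lambda$. If $\alpha\ge n^{-O(1)}$ and $\beta\le(\log n)^{O(1)}$, then $(1+\epsilon)$-approximate distances and paths between all data points can be found in time $d\,n^{O(\log\log n)}$.*

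*Proof.* The size and time bounds follow from the construction. Since $w\le1$ and $\log w$ is $\kappa$-Lipschitz, the weight of an edge is at least its true cost. Hence $d_M\le d_G$.

For $u$ with $V(u)\le L$, let $t\le T$ be least with $r_t\le\bar\rho(u)/6$. Lemma 2(ii) applies to $u$ and $t$. Using Lemma 3 once for each $t$, we see that $P$ is a portal set with probability $0.995$. Given $P$, fix for each pair $z,z'\in P$ the tuples of Lemma 4. Repeating entries pads a nonempty balanced tuple to length $k$ without changing its core. By Lemmas 2(i) and 3, with probability $0.995$ every point of every core is within $6r_T\le\tau$ of a vertex.

Assume both events. Lemmas 4 and 5 give a unit-speed path $\gamma:[0,\ell]\to\mathbb R^d$ from $a$ to $b$ and a function $\bar w(t)\ge w(\gamma(t))$ such that

- $\int_0^\ell\bar w\le(1+C\epsilon)d_M(a,b)$, and
- $\bar w(t)=1$ whenever $\gamma(t)$ is farther than $\tau$ from all vertices.

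Let $s_0=\epsilon^2/\kappa$ and $t_0=0$. Let $t_{i+1}$ be the first time $t\ge\min\{t_i+s_0,\ell\}$ at which $\gamma(t)$ is within $\tau$ of a vertex. Move each $\gamma(t_i)$ to such a vertex, keeping $a$ and $b$ fixed.

A step of duration $\Delta\ge s_0$ gives an edge of length at most $\Delta+2\tau\le(1+2\epsilon)\Delta$. If $\Delta\ge s_0/\epsilon$, then $\bar w=1$ on all but an $\epsilon$-fraction of the step. If $\Delta<s_0/\epsilon=\epsilon/\kappa$, then $w$ varies by a factor $e^{O(\epsilon)}$ over the step and the edge. In both cases the weight of the edge is at most $(1+C\epsilon)\int_{t_i}^{t_{i+1}}\bar w$.

Only the last step can be shorter than $s_0$. If it is the only step, its ends do not move. Otherwise it adds an error $O(\tau w(b))$, which is $O(\epsilon)$ times the cost of the final length $s_0$ of $\gamma$. Summing over the steps proves the bound. For the last assertion, replace $\epsilon$ by $\epsilon/C$ and note that $L=O(\log n)$ and $T=O(\log\log n)$. $\square$

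## 5. Limits on computing DBD metrics

We now build data sets whose high-density region is a maze with superpolynomially many corridors. In this section $N$ is a large even integer, and
$$k=\lfloor\tfrac13\log_2\log N\rfloor,\qquad q=2^k,\qquad D=N^{0.97}.$$
Thus $q\to\infty$, while $e^{O(q^2)}=N^{o(1)}$.

We use the following consequence of the expansion of random biregular graphs (Sipser & Spielman, 1996). There are constants $\Delta\ge1$ and $c_0\in(0,1]$ such that, for large even $N$, some family of at most $N/2$ subsets of $\{1,\dots,N\}$, called *checks*, has these properties:

- Each check has at most $\Delta$ indices, and each index is in at most $\Delta$ checks.
- Every set $S$ with $|S|\le c_0N$ meets at least $|S|$ checks in exactly one index.

Such a family can be drawn at random and verified in time $2^{O(N)}$.

Let $\mathcal C$ be the set of vectors in $\{0,1/q,\dots,(q-1)/q\}^N$ whose sum over each check is an integer. It is the kernel of a homomorphism into a group of order at most $q^{N/2}$, so $|\mathcal C|\ge2^{kN/2}$. Let
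$$\omega(x)=\sum_{i=1}^N\min\{1,\ q\operatorname{dist}(x_i,\mathbb Z)\},$$
where $x_i$ now denotes a coordinate. This function is subadditive and at most $q\sqrt N|x|$. The *cell* of $c\in\mathcal C$ is $\{x:\omega(x-c)<c_0N/3\}$, and its *wall* is the set where equality holds. Distinct codewords differ in more than $c_0N$ coordinates. Hence their closed cells are more than unit distance apart.

**Lemma 6 (A memory with few kernels).** *In randomized time $2^{O(N)}$, with probability at least $0.98$, one can find a set $Y\subset B(0,4\sqrt N)$ of $2^{O(N)}$ points and a number $\Phi_0\ge e^{2N}$ such that $\Phi(x)=\sum_{y\in Y}e^{-|x-y|^2/2}$ satisfies*
$$\Phi\ge\Phi_0\ \text{on }\mathcal C,\qquad\Phi\le e^{D}\Phi_0\ \text{everywhere},\qquad\Phi\le e^{-(k+1)D}\Phi_0\ \text{on walls}.$$

*Proof.* Let $U(x)=\sum_\nu(1-\cos2\pi\nu\cdot x)$. Here $\nu$ ranges over $q$ times the coordinate vectors and over the indicator vectors of the checks. Then $U\ge0$, $U$ vanishes on $\mathcal C$, and $U$ is invariant under translation by codewords.

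We claim that $U=\Omega(N/q^2)$ on walls. It suffices to take $\omega(x)=c_0N/3$. Let $\bar x$ be a nearest point of $q^{-1}\mathbb Z^N$, put $\theta=c_0/(12\Delta)$, and call $i$ bad if $|x_i-\bar x_i|>\theta/q$. If more than $\theta N$ indices are bad, the coordinate terms give $U=\Omega(N)$.

Otherwise $|\omega(\bar x)-\omega(x)|\le2\theta N$, so $S=\{i:\bar x_i\notin\mathbb Z\}$ has between $c_0N/6$ and $c_0N$ elements. At least $c_0N/6-\Delta\theta N=c_0N/12$ checks meet $S$ exactly once and contain no bad index. The sum of $x$ over each of these checks is at least $1/(2q)$ from $\mathbb Z$. This proves the claim.

Let $H(y)=\sum_\nu(1-e^{2\pi^2|\nu|^2}\cos2\pi\nu\cdot y)$, so that $E\,H(x+Z)=U(x)$. We have $|H|\le N^{1+o(1)}$, and each partial derivative of $H$ is at most $N^{o(1)}$ in absolute value. Put $\eta=N^{-0.02}$, so that $|\eta H|\le N$. Jensen's inequality and Gaussian concentration for Lipschitz functions (Boucheron et al., 2013, Theorem 5.5) give
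$$-\eta U(x)\le\log E\,e^{-\eta H(x+Z)}\le-\eta U(x)+N^{0.96+o(1)}.\tag{6}$$

Draw $n_0$ uniform points from $B=B(0,4\sqrt N)$, and put each point $y$ into $Y$ with probability $e^{-\eta H(y)-N}$. Then
$$E\,\Phi(x)=n_0b_0\,E\big[e^{-\eta H(x+Z)}\mathbf 1\{x+Z\in B\}\big],\qquad b_0=\frac{(2\pi)^{N/2}e^{-N}}{\operatorname{vol}B}\in[e^{-CN},1].$$
We bound the sampling error by the usual kernel embedding argument (Lopez-Paz et al., 2015). In the Hilbert space of the Gaussian kernel, $\Phi$ is a sum of $n_0$ independent vectors of norm at most one, and the norm dominates the supremum. So $\sup|\Phi-E\Phi|\le10\sqrt{n_0}$ with probability $0.99$.

Take $n_0=\lceil100e^{2N}/b_0^2\rceil$, which makes this error at most $e^{-N}n_0b_0$, and let $\Phi_0=n_0b_0/2$. The two upper bounds follow from (6), since $\eta U\ge N^{0.98-o(1)}$ on walls. At a codeword, the indicator reduces the expectation by at most $e^N\Pr(|Z|>3\sqrt N)\le e^{-N}$. The lower bound follows too. $\square$

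A *register graph* is a graph in which each edge $e=vv'$ carries a register $j\in\{0,\dots,k\}$ and a codeword at each end, $c_{e,v}$ and $c_{e,v'}$. A *configuration* is a pair $(v,s)$ with $s\in\mathcal C^{k+1}$. A *move* along $e$ joins $(v,s)$ and $(v',s')$ if $s_j=c_{e,v}$, $s'_j=c_{e,v'}$, and $s_i=s_i'$ for $i\ne j$. Moves are undirected.

**Lemma 7 (Simulating a register graph).** *Take a simple register graph of maximum degree three, without isolated vertices and with $2^{O(kN)}$ edges. Take two configurations that each admit a move, and let $\ell\le\infty$ be the least number of moves joining them. Given $Y$, one can construct in time $2^{O(kN)}$ a data set with $\log n=\Theta(kN)$ and $d\le n$, a threshold $\alpha\ge1/n$, and data points $a,b$ such that:*

*(i) If $\ell<\infty$, some path from $a$ to $b$ of length at most $2N\ell$ has $f\ge e^D\alpha$ throughout.*

*(ii) Every path from $a$ to $b$ inside $\{f>\alpha\}$ has length at least $\ell-2$, and this set has diameter $O(N)$.*

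*Proof.* A point of our space is $(z,x^0,\dots,x^k)$, where $z$ has one coordinate for each vertex and each block $x^i$ is in $\mathbb R^N$. Represent $(v,s)$ by $(N\mathbf e_v,s)$, with $\mathbf e_v$ a coordinate vector. Let $a,b$ represent the given configurations.

For an edge $e=vv'$ with register $j$, let $I_e$ be the segment from $(N\mathbf e_v,c_{e,v})$ to $(N\mathbf e_{v'},c_{e,v'})$ in the coordinates $(z,x^j)$. Its length is at most $2N$. Mark $2N+1$ equally spaced points on it. The data consist of $a$, $b$, and, for each $e$, all points whose $(z,x^j)$ part is marked and whose other $k$ blocks lie in $Y$. Since $|Y|\ge\Phi_0$, we have $\log n=\Theta(kN)$. Apart from the two kernels at $a$ and $b$,
$$nf=\sum_e\ \sum_{y\text{ marked on }I_e}e^{-|(z,x^j)-y|^2/2}\prod_{i\ne j}\Phi(x^i).\tag{7}$$
Define $\alpha$ by $n\alpha=8N\Phi_0^ke^{-2D}\ge1$. On the segment representing a move, $nf\ge e^{-1/8}\Phi_0^k\ge e^Dn\alpha$. This proves (i). The diameter bound holds because $\{f>\alpha\}$ lies within $\sqrt{2\log n}$ of the data.

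Let $r=\sqrt N/q^2$. Let $O_e$ be the set where $\operatorname{dist}((z,x^j),I_e)<r$ and no $x^i$ with $i\ne j$ is on a wall. We claim that
$$\{f>\alpha\}\subset\bigcup_eO_e.\tag{8}$$
Outside the union, Lemma 6 and the inequality $r^2/4\ge(k+2)D$ bound each term of (7) by $\Phi_0^ke^{-2D}e^{-|z-y_z|^2/4}$, where $y_z$ is the $z$ part of $y$. Disjoint edges are at least $N$ apart in the $z$ coordinates. So the edges at distance less than $N/2$ from $z$ are pairwise adjacent, and there are at most three of them. The factors $e^{-|z-y_z|^2/4}$ therefore sum to at most $3(2N+1)+2^{O(kN)}e^{-N^2/16}\le7N$. This proves (8).

Next we record what happens where two edges meet.

$(*)$ *Let $e\ne e'$ have registers $j,j'$. Suppose that points $u,u'$ with $|u-u'|\le1$ are within $r$ of $I_e,I_{e'}$ in the respective coordinates. Then $e$ and $e'$ share a vertex $v$, block $j$ of $u$ is in the cell of $c_{e,v}$, and block $j'$ of $u'$ is in the cell of $c_{e',v}$.*

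Indeed, the nearest points on the two segments have $z$ parts within $2r+1$ of each other. So the edges share a vertex $v$. Comparing the coordinates of their other ends shows that each nearest point is at most a fraction $(2r+1)/N$ of the way from $v$. Each of the two blocks is thus within $r+1$ of its codeword, and $q\sqrt N(r+1)=o(N)$.

The *tube* of a move from $(v,s)$ along $e$ is the open set where $\operatorname{dist}((z,x^j),I_e)<r$ and $x^i$ is in the cell of $s_i$ for every $i\ne j$. We show that a point with $f>\alpha$ in the closure of such a tube lies in a tube. By (8), the point is in some $O_{e'}$.

If $e'=e$, its blocks other than $x^j$ avoid the walls, so it lies in the same tube. If $e'\ne e$, let $(v,s)$ be the end of the move at the common vertex. By $(*)$, every $x^i$ is in the closed cell of $s_i$, and $x^{j'}$ is also in the cell of $c_{e',v}$. Hence $s_{j'}=c_{e',v}$. The other blocks avoid the walls, so the point is in the tube of the move from $(v,s)$ along $e'$.

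Consequently a path from $a$ inside $\{f>\alpha\}$ never leaves the union of the tubes. By $(*)$ and the separation of cells, two tubes containing points at distance at most one belong to moves with a common configuration. Sampling a path of length $\ell'$ at unit steps thus gives a chain of at most $\ell'+2$ moves joining the two configurations. $\square$

The inequalities above have enough slack for $Y$ and $\alpha$ to be rounded to $O(kN)$ bits.

The restrictions on the graph are harmless. In our applications register $0$ always holds the zero codeword. Replace each vertex by a balanced binary tree whose edges carry register $0$ and the zero codeword, and attach the original edge ends to distinct leaves. The new graph is simple and has maximum degree three. Distances between configurations, placed at the roots, are multiplied by a factor between $1$ and $O(kN)$.

Finally, $\log w$ is $\kappa$-Lipschitz, so a path of length at least one satisfies
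$$\Gamma(\gamma)\ge1/(e\kappa)\quad\text{if it meets }\{f\le\alpha\}.\tag{9}$$

**Theorem 2 (Lower bound on the size of any graph).** *Let $g=g_*$. There is $c>0$ such that, for infinitely many $n$, some instance with $d\le n$ and $\alpha\ge1/n$ has data points $a,b$ with the following property. Every polygonal path from $a$ to $b$ of cost at most $n\,d_M(a,b)$ has at least $n^{c\log\log\log n}$ segments. Hence every straight-edge graph containing such a path has at least that many vertices.*

*Proof.* We build a counter. Number the codewords $0,\dots,|\mathcal C|-1$ and take vertices $v_1,\dots,v_{k+1}$. For $1\le j\le k$ and $i<|\mathcal C|-1$, an edge from $v_j$ to $v_1$ changes register $j$ from $i$ to $i+1$. An edge from $v_j$ to $v_{j+1}$ changes it from $|\mathcal C|-1$ to $0$. The two configurations are $v_1$ and $v_{k+1}$ with all registers zero.

Each configuration has at most one forward move, and the target has none. The component of the target is therefore a tree directed toward it. The forward run from the start reaches the target after passing through all $|\mathcal C|^k$ values of the counter. After degree reduction,
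$$2^{k^2N/2}\le\ell\le2^{O(k^2N)}.$$

By Lemma 7(i), $n\,d_M(a,b)\le2nN\ell\,e^{-D^2}$. This is less than $1/(e\kappa)$, since $D^2=N^{1.94}$ and $\kappa=N^{O(1)}$. By (9), a path of at most this cost stays in $\{f>\alpha\}$. By Lemma 7(ii), it has at least $(\ell-2)/O(N)=n^{\Omega(k)}$ segments. Finally, $k=\Theta(\log\log\log n)$. $\square$

Theorem 2 applies to any method that produces a polygonal path. The same construction limits methods that produce only a number.

**Theorem 3 (Hardness of the value).** *Suppose that a randomized polynomial-time algorithm approximates $d_M$ between data points within a factor $\exp((\log n)^{0.9})$ whenever $\alpha\ge1/n$.*

*(i) If this holds for $g(y)=\min\{1,y^{-\beta_0}\}$ with some fixed $\beta_0>0$, then cliques of size $s$ in $M$-vertex graphs can be detected in randomized time $F(s)M^{O(1)}$ for a computable $F$. Thus W[1] is contained in randomized FPT.*

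*(ii) If it holds for $g_*$, then every deterministic computation with input length $M$ and a given space bound $S\ge\log M$ can be decided in randomized time $M^{O(1)}2^{O(S/\log\log S)}$.*

*Proof.* (i) Take the least sufficiently large even $N$ with $k\ge s$ and $2^{kN/2}\ge M$. Identify the vertices of the input graph with codewords. The register graph is a series of stages.

- For each $j=1,\dots,s$, a stage of parallel edges changes register $j$ from zero to any vertex of the input graph.
- For each $1\le i<j\le s$, a test stage has one two-edge route for each ordered adjacent pair $(c,c')$. Its first edge requires register $i$ to hold $c$, and its second requires register $j$ to hold $c'$. Neither changes the register.
- Finally, $s$ stages reset the registers to zero.

The two configurations are the ends of the series with all registers zero. A clique gives $\ell=O(s^2kN)$ after degree reduction. Conversely, any connecting walk contains a stretch that crosses all the test stages without leaving them. The registers are constant on this stretch, so they hold a clique.

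By Lemma 7 and (9), $d_M(a,b)\le N^{O(1)}e^{-\beta_0D}$ if there is a clique, and $d_M(a,b)\ge N^{-O(1)}$ otherwise. Since $D=(\log n)^{0.97-o(1)}$, the algorithm distinguishes the two cases. The instance has size $2^{O(kN)}\le F(s)M^{O(1)}$.

(ii) Take the least sufficiently large even $N$ with $k^2N/2\ge S$ and $2^{kN/2}\ge M$. Then $kN=O(\log M+S/\log\log S)$. Store the binary work tape in $k$ registers of $kN/2$ bits. Let the vertices record the state and the head positions. For each nonhalting vertex and each content of the scanned register, one edge performs the next step.

We may assume that there is a unique accepting configuration. As for the counter, it is connected to the initial configuration exactly when the machine accepts (cf. Lewis & Papadimitriou, 1982). In that case $d_M(a,b)\le2^{O(k^2N)}e^{-D^2}$. Otherwise $d_M(a,b)\ge N^{-O(1)}$. $\square$

## 6. Conclusions and future work

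For a Gaussian kernel estimate with an inverse-polynomial threshold, the dimension need only enter the cost of computing a DBD metric as a linear factor. A graph with $n^{O(\log\log n)}$ vertices captures the distances and paths between all data points. In general no graph of polynomial size captures the paths, whether or not its vertices are data points.

The exponents $\log\log n$ and $\log\log\log n$ do not match, and closing this gap is the main open question. The unconditional lower bound uses a cost with $\beta=\Theta(\log n)$. For a fixed power law our lower bound is conditional, and for a fixed cost bounded away from zero we have none. The constants in our algorithm are too large for practical use. It would also be useful to treat other kernels and to remove the threshold $\alpha$.

## References

Arora, S. (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45.

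Bijral, A. S., Ratliff, N., & Srebro, N. (2011). Semi-supervised learning with density based distances. *UAI 27*.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities*. Oxford University Press.

Bousquet, O., Chapelle, O., & Hein, M. (2004). Measure based regularization. *NIPS 16*.

Chu, T., Miller, G. L., & Sheehy, D. R. (2020). Exact computation of a manifold metric, via Lipschitz embeddings and shortest paths on a graph. *SODA*. arXiv:1709.07797.

Cohen, M. B., Fasy, B. T., Miller, G. L., Nayyeri, A., Sheehy, D. R., & Velingker, A. (2015). Approximating nearest neighbor distances. arXiv:1502.08048.

Edelsbrunner, H., Fasy, B. T., & Rote, G. (2013). Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions. *Discrete & Computational Geometry*, 49.

Fukunaga, K., & Hostetler, L. (1975). The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Transactions on Information Theory*, 21.

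Groisman, P., Jonckheere, M., & Sapienza, F. (2022). Nonhomogeneous Euclidean first-passage percolation and distance learning. *Bernoulli*, 28.

Hwang, S. J., Damelin, S. B., & Hero, A. O. (2016). Shortest path through random points. *Annals of Applied Probability*, 26.

Lee, J. C. H., Li, J., Musco, C., Phillips, J. M., & Tai, W. M. (2019). Finding the mode of a kernel density estimate. arXiv:1912.07673.

Lewis, H. R., & Papadimitriou, C. H. (1982). Symmetric space-bounded computation. *Theoretical Computer Science*, 19.

Lopez-Paz, D., Muandet, K., Schölkopf, B., & Tolstikhin, I. (2015). Towards a learning theory of cause-effect inference. *ICML 32*.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29.

Reif, J. H. (1979). Complexity of the mover's problem and generalizations. *FOCS 20*.

Sajama, & Orlitsky, A. (2005). Estimating and computing density based distance metrics. *ICML 22*.

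Sethian, J. A. (1999). *Level set methods and fast marching methods*. Cambridge University Press.

Sipser, M., & Spielman, D. A. (1996). Expander codes. *IEEE Transactions on Information Theory*, 42.

Sorrenson, P., Behrend-Uriarte, D., Schnörr, C., & Köthe, U. (2024). Learning distances from data with normalizing flows and score matching. arXiv:2407.09297.
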